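# The Diversity-Discrimination Tradeoff of Zero-Mean Gaussian Mixtures with an Even Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—The diversity-discrimination tradeoff describes how fast the error probability of a compressive classifier can decay with the SNR while the number of classes grows. We determine it exactly for zero-mean Gaussian mixtures when the number of measurements $M$ is even, for every ambient dimension $N\ge M$, every number of samples $T$, and every positive discrimination gain. The tradeoff is the upper envelope of $M/2$ piecewise linear curves, and it is attained by subspaces of dimension at most $M/2$. For odd $M$ we prove the same formula above an explicit gain, and determine the tradeoff to within $T$ below that gain. The result also gives the diversity-multiplexing tradeoff, at positive rates, of the non-coherent Rayleigh channel with even coherence time $M$ and any number of transmit antennas above $M/2$.

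## I. INTRODUCTION

A compressive classifier sees a high-dimensional signal only through a few noisy linear measurements. As the noise weakens, it can either separate more classes or make fewer mistakes. Nokleby, Calderbank and Rodrigues [1] formalized this choice for Gaussian mixture models as the diversity-discrimination tradeoff (DDT). They linked it to the diversity-multiplexing tradeoff (DMT) of a non-coherent multiple-input multiple-output (MIMO) channel.

The channel in question has at least as many transmit antennas as symbols per coherence block. In this regime the bounds of Zheng and Tse [3], [4], from which [1, Theorem 2] is derived, do not meet. The later paper [2] studies a different quantity, the error averaged over randomly drawn subspaces observed once. Division algebra codes settle the coherent DMT when the block length is at least the number of transmit antennas [6], but they supply no non-coherent converse.

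Our main result closes the gap for every even number of measurements and every positive discrimination gain. The lower bound combines known ideas: pilots as in [3], [4], [7], followed by the codes of [6]. The contribution is the converse, which must cover arbitrary covariances. Sphere packing is not enough at low gains, because it leaves open the possibility that classes of dimension above $M/2$ do better. We rule this out by finding close pairs among the *inverse* covariances, and then showing that these pairs force errors in the original problem.

Several tools are borrowed. Inversion plays the role of the orthogonal complement of a subspace code [8]. Lemma 5 is in the spirit of the straight-line bound [9]. We also use Han's entropy argument [10] and Ruzsa's covering argument [12].

Section II gives the model. Section III states the theorem and proves the lower bound and the sphere-packing bound. Section IV completes the converse, and Section V lists what remains unresolved.

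## II. SYSTEM MODEL

### A. Signal Model

One of $L$ equiprobable classes is selected, and the classifier observes

$$Y=\sqrt\rho\,\Phi U_iH+Z\in\mathbb C^{M\times T}.$$

Here $\rho$ is the SNR, $2\le M\le N$, and $H,Z$ have i.i.d. $\mathcal{CN}(0,1)$ entries. As in [1], $\Phi\in\mathbb C^{M\times N}$ and $U_i\in\mathbb C^{N\times N}$ obey $\|\Phi\|_F^2\le M$ and $\|U_i\|_F^2\le N$. The columns of $Y$ are i.i.d. Gaussian with covariance

$$\Sigma_i=I+\rho\,\Phi U_iU_i^H\Phi^H,\qquad I\preceq\Sigma_i\preceq(1+MN\rho)I.\tag{1}$$

**Definition 1:** A sequence of problems has discrimination gain $r$ if $\log L/\log\rho\to r$. Its diversity gain is $\liminf(-\log P_e/\log\rho)$. The DDT $d^*(r)$ is the supremum of the diversity gains at discrimination gain $r$.

### B. Relation to Non-coherent MIMO

The matrix $Y^H$ is the output of a non-coherent Rayleigh channel with $N$ transmit antennas, $T$ receive antennas and coherence time $M$ [1]. Its multiplexing gain is $r/M$. Our converse uses only the bounds in (1), so it holds for any number of transmit antennas.

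### C. Conventions

We write $A\lesssim B$ for $A\le\rho^{o(1)}B$, in the semidefinite order for matrices, and $A\doteq B$ if both directions hold. "With high probability" (w.h.p.) means with probability $1-o(1)$. We pass to subsequences so that exponents converge, and we omit $o(1)$ terms in exponents. A quantity between $\rho^{-C}$ and $\rho^C$ lies in one of $O(\log\rho)$ dyadic ranges, so we can *pigeonhole* its exponent at a cost of $\rho^{o(1)}$.

At a uniform point of a convex body, a polynomial of bounded degree is below $t$ times its maximum modulus with probability $O(t^c)$, for some $c>0$ [11]. Hence its expected logarithm is within $O(1)$ of the logarithm of the maximum. It is also $\doteq$ its maximum w.h.p., even after conditioning on an event of probability $\rho^{-o(1)}$. We call this *genericity*. Applied to minors, it shows that the compression of a positive matrix to a random $n$-dimensional subspace has eigenvalues $\doteq$ the $n$ largest eigenvalues of the matrix.

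## III. ONE-SHOT CLASSIFICATION

### A. The Tradeoff

For an integer $0\le k\le M/2$, let $d_k(r)$ be the piecewise linear function through the points

$$\big(j(M-k),\ (T-j)(k-j)\big),\qquad j=0,\dots,\min\{k,T\},$$

extended by zero. Put $\bar d(r)=\max_{k\le M/2}d_k(r)$.

**Theorem 1:** Let $N\ge M\ge2$, $T\ge1$ and $r>0$.

1. If $M$ is even, then $d^*(r)=\bar d(r)$.
2. If $M$ is odd, then $\bar d(r)\le d^*(r)\le\bar d(r)+T$, and $d^*(r)=\bar d(r)$ whenever $r\ge\lceil T/2\rceil(M-1)/2$.

**Remark 1:** For $M=N=6$, $T=3$ and $r=2$, the theorem gives $d^*=17/3$. The upper bound of [1] is $23/3$, and sphere packing alone gives $6$. For even $M=N$ and $T>M/2$, the upper bound as printed in [1] falls below $\bar d$ at small $r$, so it cannot cover that range. We do not use it.

**Lemma 1:** $d^*(r)\ge\bar d(r)$.

*Proof:* Fix $1\le k\le l=M-k$ and $r<l\min\{k,T\}$. By [6, Sections II and III], there are $\doteq\rho^r$ bounded $l\times l$ matrices whose differences satisfy $\det(\Delta^H\Delta)\gtrsim\rho^{-r/l}$. By interlacing, this remains true if we keep only the first $k$ columns. Call the resulting matrices $C_i$.

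Take $\Phi=[I\ 0]$, and let $U_i$ be a small constant multiple of $[I_k;C_i]$, padded with zeros. Split $Y$ into its first $k$ rows $Y_1$ and the remainder $Y_2$, and choose the $i$ that minimizes $\|Y_2-C_iY_1\|_F$. For the true class this residual is at most $\log\rho$, except with superpolynomially small probability. An error then implies $\|\Delta Y_1\|_F\le2\log\rho$ for some difference $\Delta$, whence

$$\det(\Delta^H\Delta)\det(I+Y_1Y_1^H)\lesssim1.$$

The entries of $Y_1$ are i.i.d. Gaussian with variance $\doteq\rho$. By the outage formula [5, Theorem 4], the event $\det(I+Y_1Y_1^H)\lesssim\rho^{r/l}$ has probability $\doteq\rho^{-d_k(r)}$. ∎

### B. Reduction to a Packing Problem

A *family of type* $1\ge a_1\ge\dots\ge a_M\ge0$ consists of polynomially many matrices $\Sigma_1,\dots,\Sigma_L$, each with eigenvalues $\rho^{a_1},\dots,\rho^{a_M}$. For $t\in[0,1)$, define

$$k(t)=\#\{q:a_q>t\},\qquad l(t)=M-k(t).$$

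Integrals of functions of $t$ are over $[0,1)$ unless marked otherwise. Let $\mathcal E_i=\{y:y^H\Sigma_i^{-1}y\le1\}$. A matrix *fits* class $i$ if its columns lie in $\mathcal E_i$. Let $\chi(Y)$ count the classes that $Y\in\mathbb C^{M\times T}$ fits, and define the *overlap*

$$\Pi=\frac{1}{L\rho^{T\int k}}\int(\chi(Y)-1)^+\,dY.$$

Dilating all ellipsoids by $\rho^{o(1)}$ merely rescales $Y$, so we allow such dilations without comment.

Pigeonholing the eigenvalues in (1) gives a subproblem with $\doteq L$ classes whose covariances are $\doteq$ a family of one type. If $p_i$ are the class densities, then $P_e\ge L^{-1}\int(\sum_ip_i-\max_ip_i)\gtrsim\Pi$. Since $\bar d$ is continuous, it suffices to bound $d$ under the standing assumptions

$$L\ge\rho^{r+\delta}\ \text{ for a fixed }\delta>0,\qquad\Pi\lesssim\rho^{-d},\qquad d>0.\tag{2}$$

After discarding half of the classes, we may also assume that for every $i$,

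$$\operatorname{vol}\{Y:\ Y\text{ fits }i\text{ and another class}\}\lesssim\rho^{T\int k-d}.\tag{3}$$

For an ordered pair $(i,i')$, let $\rho^{\mu_1}\ge\dots\ge\rho^{\mu_M}$ be the eigenvalues of $I+\Sigma_{i'}^{-1}\Sigma_i$. Put $\mu(p)=\sum_{q>p}\mu_q$ and $\mu=\mu(0)$. Let $\mathcal A_{ii'}$ be the ellipsoid of $(\Sigma_i^{-1}+\Sigma_{i'}^{-1})^{-1}$. Up to dilation it equals $\mathcal E_i\cap\mathcal E_{i'}$, and its volume is $\doteq\rho^{\int k-\mu}$. In particular, $\mu$ is symmetric.

The *dual family* $\{\rho\Sigma_i^{-1}\}$ has profile $l(1-t)$ in place of $k(t)$. Its pair $(i,i')$ has the same numbers $\mu_q$ as the original pair $(i',i)$.

### C. Sphere Packing

Define

$$f_\lambda(j,k)=(T-j)(k-j)+\lambda j(M-k),\qquad E_\lambda(k)=\min_{0\le j\le\min\{k,T\}}f_\lambda(j,k),$$

where $j$ is an integer. We extend $f_\lambda$ to real $j$ by linear interpolation.

**Lemma 2:** Let $j(t)$ be a nonincreasing integer function with $0\le j\le\min\{k,T\}$ and $\int jl\le r$. Then $d\le\int f_0(j,k)$.

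Moreover, using only the lower bound on $L$, there is a symmetric set of $\doteq L\rho^\eta$ ordered pairs of distinct classes, with a common exponent $\mu$, such that

$$T\mu-\eta\le\int f_1(j,k)-r,\qquad\mu(p)\le\int(k-j-p)^+\quad(p=0,1,\dots).$$

*Proof:* Let $b_q$ be the measure of $\{t:j(t)\ge q\}$, and let $T_0=\min\{M,T\}$. In the eigenbasis of $\Sigma_i$, consider the products $Y=XC$, where

- $X$ is $M\times T_0$ lower triangular, with $|X_{pq}|^2\le\rho^{\min\{a_p,b_q\}}$ and $|X_{qq}|^2\ge\rho^{b_q}/2$;
- $C$ is $T_0\times T$ upper triangular, with unit diagonal and entries of modulus at most one.

Form a minor of $\Sigma_i^{-1/2}[X\ I]$ on rows $p+1,\dots,M$ as follows. For row $p+q$, select column $q$ of $X$ if $q\le T_0$, and column $p+q$ of $I$ otherwise. Its diagonal monomial has squared size

$$\rho^{-\sum_q(a_{p+q}-b_q)^+}=\rho^{-\int(k-j-p)^+}.$$

By genericity, a constant fraction of the matrices $X$ make all these minors that large, up to constants. Let $\Omega_i$ be the corresponding set of products. Its elements fit $i$.

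The Jacobian of $(X,C)\mapsto XC$ is $\prod_q|X_{qq}|^{2(T-q)}$, so

$$\operatorname{vol}\Omega_i\doteq\rho^{\int j(T+k-j)}=\rho^{T\int k-\int f_0(j,k)}.$$

The $q$th squared singular value of any $Y\in\Omega_i$ is $\lesssim\rho^{b_q}$. By the Jacobian of the singular value decomposition, all the $\Omega_i$ lie in one set of volume

$$\lesssim\rho^{\sum_q(M+T-2q+1)b_q}\doteq\rho^{\int jl}\operatorname{vol}\Omega_i.$$

This is negligible compared with $L\operatorname{vol}\Omega_i$, which proves the first claim.

Cauchy–Schwarz also gives

$$\sum_{i\ne i'}\operatorname{vol}(\Omega_i\cap\Omega_{i'})\gtrsim L\rho^{r-\int jl}\operatorname{vol}\Omega_1.$$

Each summand is $\lesssim\rho^{T\int k-T\mu}$. Pigeonholing $\mu$ among the intersecting pairs gives the bound on $T\mu-\eta$. Finally, if $XC\in\Omega_i\cap\Omega_{i'}$, then $I+XX^H\lesssim(\Sigma_i^{-1}+\Sigma_{i'}^{-1})^{-1}$. After whitening by $\Sigma_i$, the product of the $M-p$ largest eigenvalues of the right side is $\rho^{-\mu(p)}$. The minors bound this product from below. ∎

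For even $M$ we write

$$K=M/2,\qquad e=k-K,\qquad g(j)=f_1(j,K),$$

so that $g(j)=TK-j(T-j)$ at integers. We will often use the identity

$$f_1(j,k)=g(j)+(T-2j)e=g(j-e)-e^2.\tag{4}$$

For integers $j>k$ we have $f_\lambda(j,k)-f_\lambda(k,k)=(j-k)(\lambda l-T+j)$. Consequently,

$$E_\lambda(k)\le f_\lambda(j,k)\quad\text{for all real }j\in[0,T],\text{ if }T\le M\text{ and }\lambda\ge1.\tag{5}$$

**Lemma 3:** There is a $\lambda\ge0$ with $d\le\int E_\lambda(k)-\lambda r$. The right side is at most $\bar d(r)$ in each of these cases:

- (a) $\lambda\le1$;
- (b) $M$ is odd and $r\ge\lceil T/2\rceil(M-1)/2$;
- (c) $M$ is even, $T\le M$ and $r\ge TK/2$;
- (d) $M$ is even and $\int e\le0$.

In addition, for even $M$,

$$\bar d(r)=d_K(r)\ \text{ if }r\le TK/2,\qquad E_\lambda(k)\le E_\lambda(K)\ \text{ if }k\le K,\ \lambda>1.\tag{6}$$

*Proof:* Let $\lambda$ maximize $\int E_\lambda(k)-\lambda r$. The smallest and largest minimizers $j^-(k)$ and $j^+(k)$ are nondecreasing in $k$, because $f_\lambda(j+1,k)-f_\lambda(j,k)$ decreases in $k$. Optimality gives $\int j^-l\le r$, and also $\int j^+l\ge r$ if $\lambda>0$. Use $j^+$ below a suitable $t_0$ and $j^-$ above it, so that $\int jl\le r$ and $\lambda(\int jl-r)=0$. Lemma 2 gives the first claim.

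For $k\le M/2$ we always have $E_\lambda(k)-\lambda r\le d_k(r)$. So in (a)–(c) it suffices to treat $k>l$.

(a) Let $j$ attain $E_\lambda(l)$, and put $j'=j+k-l$. If $j'\le T$, then

$$f_\lambda(j',k)-f_\lambda(j,l)=-(1-\lambda)(k-l)(l-j)\le0.$$

Otherwise $f_\lambda(T,k)=\lambda Tl\le\lambda f_1(j,l)\le f_\lambda(j,l)$. Thus $E_\lambda(k)\le E_\lambda(l)$.

(b) Let $\lambda>1$, $j=\lceil T/2\rceil$ and $k_0=(M+1)/2$. If $j>k_0$, then $E_\lambda(k)\le\lambda kl\le\lambda r$. Otherwise $jl\le r$ and $f_1(j,\cdot)$ is nonincreasing, so

$$E_\lambda(k)-\lambda r\le f_1(j,k_0)-r=E_1(k_0)-r.$$

Now apply (a).

(c) Take $j=T/2$ in (5). This gives $E_\lambda(k)-\lambda r\le g(T/2)-r=E_1(K)-r$.

To prove (6), let $k\le K$ and $y=r/l$. We may assume $y<\min\{k,T\}$, since otherwise $d_k(r)=0$. Then $r/K\le y+|e|\le T/2+|e|$. The function $g$ is convex with minimum at $T/2$, and $g(T/2+|e|)=g(T/2)+e^2$. By (4),

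$$d_k(r)+r=g(y+|e|)-e^2\le g(r/K)=d_K(r)+r.$$

For $\lambda>1$, a minimizer $j$ for $E_\lambda(K)$ is at most $T/2$. Taking $r=jK$ gives the second half of (6).

(d) Let $\lambda>1$, keep this $j$, and put $\kappa=T-(1+\lambda)j$. Then $f_\lambda(j,k)=E_\lambda(K)+\kappa e$. There are three cases.

- If $j=K$, then $E_\lambda(k)\le\lambda kl\le E_\lambda(K)$ for all $k$.
- If $\kappa\le0$, then $E_\lambda(k)\le E_\lambda(K)$ for all $k$, using (6) when $k<K$.
- Otherwise, $E_\lambda(k)\le f_\lambda(j,k)$ for all $k$. When $k<j$, this follows from $\lambda l\ge\lambda K\ge T+K-2j-1\ge T-j$, where the middle inequality is the optimality of $j$.

In each case $\int E_\lambda(k)\le E_\lambda(K)$. ∎

## IV. BOUNDS BEYOND SPHERE PACKING

Lemmas 4–7 assume that $M=2K$ and that (2) and (3) hold.

### A. Many Samples

**Lemma 4:** If $T\ge M-1$, then $d\le\bar d(r)$.

*Proof:* We show that, after passing to a subfamily of $\doteq L$ classes,

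$$\int\chi(\chi-1)\,dY\lesssim\int(\chi-1)^+\,dY.\tag{7}$$

After normalization, the left side is $\doteq L^{-1}\sum_{i\ne i'}\rho^{-T\mu}$. This quantity dominates the overlap and is unchanged by duality. So (7) implies that the dual family also satisfies (2). One of the two families has $\int e\le0$, and Lemma 3(d) finishes the proof.

Pigeonhole the diagonals of the Cholesky factors and rescale the rows of $Y$. We may then assume $\Sigma_i=G_iG_i^H$ with $G_i$ lower unitriangular.

Write $Y=G\operatorname{diag}(\sigma)Q$, where $G$ is lower unitriangular and $Q$ has orthonormal rows. Up to dilation, $Y$ fits $i$ exactly when all $\sigma_q\le1$ and

$$G_i^{-1}G\in\mathcal B_\sigma=\{G:|G_{pq}|\le1/\sigma_q\text{ for }p>q\}.$$

Let $\chi_\sigma(G)$ count such $i$. Integrate out $Q$, and $\sigma_M$ if it is present. Lebesgue measure becomes proportional to

$$\pi(\sigma)\,dG\prod_{q<M}\frac{d\sigma_q}{\sigma_q},\qquad\pi(\sigma)=\prod_{q<M}\sigma_q^{2(M+T-2q+1)}.$$

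Values with some $\sigma_q<\rho^{-C}$ contribute at most $\rho^{-C'}$, with $C'$ as large as we please, and can be ignored. Only polylogarithmically many dyadic $\sigma$ remain.

Fix $\sigma$. Raise $\sigma_{M-1}$ continuously to one, then $\sigma_{M-2}$, and so on. For $\sigma'$ on this path, put

$$v=\frac{\operatorname{vol}\mathcal B_\sigma}{\operatorname{vol}\mathcal B_{\sigma'}}=\prod_q(\sigma_q'/\sigma_q)^{2(M-q)}.$$

Since $T\ge M-1$, we have $\pi(\sigma)v^2\le\pi(\sigma')$.

We claim that $O(v)$ right translates of a constant dilate of $\mathcal B_{\sigma'}$ cover $\mathcal B_\sigma$. Let $q$ be the index being raised. Every $G$ factors as $G^{(1)}G^{(2)}$, where $G^{(1)}$ carries the columns before $q$ and $G^{(2)}$ carries the rest. It therefore suffices to work in the subgroup of second factors. There, the elements of $\mathcal B_{\sigma'}$ are bounded outside column $q$. Hence $\mathcal B_{\sigma'}\mathcal B_\sigma$ lies in a dilate of $\mathcal B_\sigma$, and $\mathcal B_{\sigma'}^{-1}\mathcal B_{\sigma'}$ lies in a dilate of $\mathcal B_{\sigma'}$. A maximal set $\mathcal W\subset\mathcal B_\sigma$ with disjoint translates $\mathcal B_{\sigma'}W$ gives the cover. Thus

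$$\chi_\sigma(G)\le\sum_{W\in\mathcal W}\chi'_{\sigma'}(GW^{-1}),$$

where $\chi'$ refers to the dilated boxes.

By (3), every pair has $\mu\ge d/T$. So $\chi'\le1$ at the end of the path, and $\chi_\sigma$ is at most a constant times the final value of $v$.

Now fix a dyadic $n\ge2$ for which $\{n\le\chi_\sigma<2n\}$ is nonempty. We can choose $\sigma'$ with $|\mathcal W|\le n/2$ and $n=O(v)$; for bounded $n$, take $\sigma'=\sigma$ and $\mathcal W=\{I\}$. On this set, $\chi_\sigma(G)\le2\sum_W(\chi'_{\sigma'}(GW^{-1})-1)^+$. The measure $dG$ is translation invariant, so

$$\pi(\sigma)\int_{n\le\chi_\sigma<2n}\chi_\sigma^2\,dG\lesssim\pi(\sigma')\int(\chi'_{\sigma'}-1)^+\,dG\lesssim\int(\chi-1)^+\,dY.$$

Summing over $\sigma$ and $n$ proves (7). ∎

### B. One or Two Samples

For completeness we treat the two smallest values of $T$, which need a separate argument.

**Lemma 5:** If $T\le\min\{2,M-2\}$, then $d\le\bar d(r)$.

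*Proof:* By Lemma 3 we may assume $\lambda>1$ and $x=r/K<T/2$. Then $d_K(r)=TK-(T-1)x-r$. Let $\{t:e(t)>0\}=[0,\tau)$, and put $R(b)=T\int_0^bl$. Note that $R(\tau)\le T(K-1)\tau$.

Suppose $r\ge R(\tau)$. Bound $E_\lambda(k)$ using $j=T$ on $[0,\tau)$. Elsewhere use (6) and $E_\lambda(K)\le f_\lambda(y,K)$, where $(1-\tau)y=(x-T\tau)^+$. The total coefficient of $\lambda$ in these bounds is at most $r$, so

$$d\le TK-T\tau-(T-1)(x-T\tau)^+-r\le d_K(r).$$

Suppose instead that $r<R(\tau)$, so that $x<T\tau$. Keep only $\doteq\rho^r$ classes. Take nested partitions of $\mathbb C^{M\times T}$ into cubes of side of order $\rho^{b/2}$, for $b=0,\epsilon,2\epsilon,\dots,\tau$. Let $n(C)$ count the sets $\mathcal E_i^T$ that meet the cube $C$.

Call $C$ *heavy* if $n(C)\ge\rho^{R(b)+\epsilon}$, or if $b=0$ and $n(C)\ge2$. No cube of level $\tau$ is heavy. After dilation, each set meeting $C$ fills a fraction $\gtrsim\rho^{-R(b)}$ of the tripled cube, and all of it if $b=0$. So a heavy cube contributes $\gtrsim n(C)\rho^{T\int_0^bk}$ to $\int(\chi-1)^+$.

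Draw a uniform pair $i\ne i'$ and a uniform $Y\in\mathcal A_{ii'}^T$. The largest heavy cube containing $Y$ has $n(C)\le\rho^{R(b)+O(\epsilon)}$, because its parent is not heavy. Some level $b$ occurs with constant probability.

Intersecting the leading eigenspaces of $\Sigma_i$ and $\Sigma_{i'}$ shows that $\mathcal A_{ii'}$ has at least $k(t)-l(t)$ squared semiaxes $\gtrsim\rho^t$. Summing over the cubes selected at level $b$ therefore gives

$$1\lesssim\sum_C(n(C)/L)^2\,\rho^{-T\int_b^1(k-l)^+}.$$

Together, these estimates yield $\Pi\gtrsim\rho^{\,r-T\int\min\{k,l\}-O(\epsilon)}$. Hence $d\le TK-T\tau-r\le d_K(r)$. ∎

### C. From Close Pairs to Errors

It remains to treat $3\le T\le M-2$. Here many close pairs may account for the same outputs, so the union bound can overstate the error. When that happens, the outputs fit many classes. We can then perturb them into a larger set of outputs that are still ambiguous.

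Put $J=\lfloor(T-1)/2\rfloor$, $T'=\lfloor T/2\rfloor$ and $u=K-J$, so that $J+T'=T-1$.

**Lemma 6:** Let $3\le T\le M-2$. Let $j(t)$ be a nondecreasing integer function with

$$0\le j\le\min\{T',(J-e)^+\},\qquad\int jk\le r,\qquad\bar j:=\int j\le J.$$

Define

$$D=\int f_1(j,l)-r,\qquad B(p)=\int(l-j-p)^+,\qquad w=\int(e-J)^+.$$

Then, for all integers $u\le p\le K$ and $1\le s_0\le\min\{p,J+1\}$,

$$d\le\max\big\{D+(s_0+1)w,\ \ (p-1)(\bar j+1)+(T-1)B(p)+1,\ \ (T-s_0)B(s_0)\big\}.\tag{8}$$

*Proof:* Put $c=\int l$. The hypotheses give

$$c=B(0)+\bar j,\qquad u+B(u)=B(0)+w.\tag{9}$$

Apply Lemma 2 to the dual family, with $T'$ samples and the function $j(1-t)$. We obtain a symmetric set $\mathcal P$ of $\doteq L\rho^\eta$ pairs with $\mu(q)\le B(q)$ for all $q$, and with $T'\mu-\eta\le D-(T-T')B(0)$. Since $\mu\le B(0)$,

$$n\mu-\eta\le D-(T-n)B(0)\qquad\text{for all }n\ge T'.\tag{10}$$

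*Step 1: Two principles.* Let $i$ be a random class and $X$ a random matrix that always fits $i$. With $h$ denoting differential entropy, define

$$\operatorname{def}(X)=-h(\Sigma_i^{-1/2}X\mid i)/\log\rho.$$

If $X$ has $T$ columns and w.h.p. fits a second class, then (3) gives $d\le\operatorname{def}(X)$.

Say that a new observation *costs* $\kappa$ if its density, given $i$ and the earlier observations, is $\lesssim\rho^\kappa$ times a density that does not depend on $i$. For any two densities $P$ and $P'$, Markov's inequality gives

$$P'/P\lesssim1\quad\text{w.h.p. under }P.\tag{11}$$

By Bayes' rule, such an observation multiplies the posterior of the true class by $\lesssim\rho^\kappa$ w.h.p. A uniform point of $\mathcal E_i$ costs $c$, by comparison with the ball of radius $\sqrt\rho$. As long as the posterior is below one, the observations fit a second class.

*Step 2: Samples common to a pair.* Draw $(i,i')$ uniformly from $\mathcal P$, and draw $y_1,\dots,y_T$ independently and uniformly from $\mathcal A_{ii'}$. Let $Y_n=[y_1\cdots y_n]$. Let $\deg_n(i)$ count the partners $i''$ of $i$ in $\mathcal P$ with $y_1,\dots,y_n\in\mathcal A_{ii''}$.

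Pigeonhole the exponents of $\deg_n(i)$ and $\deg_n(i')$ for all $n$. Do the same for finitely many further functions of $(i,Y_n)$ and $(i',Y_n)$, specified in Step 4. Condition on the resulting event $\mathcal G$, which has probability $\rho^{-o(1)}$.

Let $\xi_n$ be the smaller of the two degree exponents. It is nonincreasing in $n$. Whenever we use $Y_n$, we name the endpoints so that $i$ has exponent $\xi_n$. This is allowed because $\mathcal P$ is symmetric.

Before conditioning, the posterior of $i$ given $(Y_n,i')$ is $\doteq1/\deg_n(i')$. By (11), neither conditioning on $\mathcal G$ nor forgetting $i'$ increases it by more than $\rho^{o(1)}$ w.h.p. Thus

$$\Pr(i\mid Y_n)\lesssim\rho^{-\xi_n}\quad\text{w.h.p.}\tag{12}$$

The joint density of $i$ and $\Sigma_i^{-1/2}Y_n$ is $\lesssim L^{-1}\rho^{n\mu-\eta+\xi_n}$. Hence $\operatorname{def}(Y_n)\le n\mu-\eta+\xi_n$.

*Step 3: Fresh samples.* Let $V$ consist of $s\le p$ independent uniform points of $\mathcal E_i$. Let $\Gamma$ be an independent $s\times n$ matrix with entries uniform on the unit disc. Put $Z=[Y_n+V\Gamma,\ V]$. Up to dilation, $Z$ fits every class that $[Y_n,V]$ fits. We claim that

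$$\operatorname{def}(Z)\le\Big(1-\frac sp\Big)(n\mu-\eta+\xi_n)+\frac sp\,nB(p),\qquad\operatorname{def}(Z)\le nB(s).\tag{13}$$

Let $W$ be an independent Haar unitary matrix. Let $-\phi(q)\log\rho$ be the entropy of the last $M-q$ rows of $W\Sigma_i^{-1/2}Y_n$, given $(W,i)$. The rows are exchangeable and conditioning reduces entropy, so $\phi$ is convex. Step 2 bounds $\phi(0)$.

Conditioning also on $i'$ and using genericity gives $\phi(q)\le nB(q)$. The event $\mathcal G$ changes this estimate by $o(1)$, since

$$\mathbb E\big[-\log\Pr(\mathcal G\mid i,i')\ \big|\ \mathcal G\big]\le-\log\Pr(\mathcal G).$$

After whitening, the span of $V$ is uniformly distributed. Both $V$ and the component of $V\Gamma$ in that span have entropy at least $-O(1)$. Therefore $\operatorname{def}(Z)\le\phi(s)$, and (13) follows.

*Step 4: A partial sample.* Suppose $n+s=T-1$, and put $S=I+ZZ^H\lesssim\Sigma_i$. Let $\rho^{\nu_q}$ be the eigenvalues of $S^{-1}\Sigma_i$, so that $0\le\nu_q\le1$, and let $\nu=\sum_q\nu_q$.

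For $\beta\in[0,1]$, let $\Lambda$ be the minimum of $\Sigma_i$ and $\rho^\beta S$, taken in a basis that diagonalizes both forms. A subscript $[q]$ denotes the leading $q\times q$ block of $S$ or $\Lambda$, and the first $q$ rows of other matrices. Define

$$\rho^{\delta_q}=1+\operatorname{tr}\big(S_{[q]}^{-1}\Lambda_{[q]}\big),\qquad\psi=\sum_q\min\{\nu_q,\beta\},\qquad\kappa(\beta)=\sum_{q=1}^M\delta_q-\psi.$$

Then $0\le\delta_q\le\beta$ and $\psi\ge\beta\nu$. The function $\kappa$ is continuous, with $\kappa(0)=0$.

Draw $y$ uniformly from the ellipsoid of $\Lambda$, which has volume $\doteq\rho^\psi\det S$. The parameter $\beta$ may depend on $(i,Z)$. Write $S=RR^H$ with $R$ lower triangular. Then $y$ lies in the box $|(R^{-1}y)_q|^2\le\rho^{\delta_q}$, $q=1,\dots,M$. Comparison with the equal mixture of the uniform densities on all dyadic boxes of this form shows that $y$ costs $\kappa(\beta)$.

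Let $X=[Z,y]Q$, where $Q$ is an independent Haar unitary matrix of order $T$. We claim that

$$\operatorname{def}(X)\le\operatorname{def}(Z)+\mathbb E\Big[\nu-\psi-\sum_{q<T}\delta_q\Big].\tag{14}$$

Appending $y$ adds $\mathbb E[\nu-\psi]$ to the deficit, and the rotation subtracts $I(Q;X\mid i)/\log\rho$. Write $y=Xz$, where $z$ is the last column of $Q^H$. Computing $\det S_{[q]}/\det(S+yy^H)_{[q]}$ in two ways gives

$$\big(1+y_{[q]}^HS_{[q]}^{-1}y_{[q]}\big)^{-1}=z^H\big(I+X_{[q]}^HX_{[q]}\big)^{-1}z\ge|z_{q+1}|^2\qquad(q<T).$$

Here the coordinates of $z$ refer to an orthonormal basis, determined by $X$, whose $(q+1)$st vector lies in $\ker X_{[q]}$.

For a uniform unit vector independent of $X$, the product $\prod_{q\ge2}|z_q|^{-2(1-\epsilon)}$ has finite mean. The Donsker–Varadhan inequality and genericity in $y$ now give

$$I(Q;X\mid i)\ge(1-\epsilon)\,\mathbb E\sum_{q<T}\delta_q\log\rho-O(1).$$

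This proves (14).

At $\beta=1$ we have $\Lambda=\Sigma_i$, so $y$ is a fresh sample. The matrix $S$ is within constant factors of $I+Y_nY_n^H+VV^H$. Hence $\kappa(1)$ is, up to $o(1)$, a signed sum of base-$\rho$ logarithms of polynomials in $V$. By genericity, it is w.h.p. within $o(1)$ of a function of $(i,Y_n)$. These are the further functions pigeonholed in Step 2. Denote the resulting constant by $\kappa_s$.

*Step 5: Choice of $s$.* Let $s$ be the least index in $\{0,\dots,s_0-1\}$ with $\xi_{T-1-s}\le sc+\kappa_s$. Put $s=s_0$ if there is none.

With $s$ fresh samples, $[Y_{T-s},V]$ fits two classes w.h.p. This is clear for $s=0$. For $s\ge1$ it follows from (12), because the total cost is $(s-1)c+\kappa_{s-1}<\xi_{T-s}$.

If $s=s_0$, then (13) gives the third term of (8). For $s<s_0$ we will prove

$$d\le\Big(1-\frac sp\Big)\big(D+2w+s(\bar j+1)\big)+\frac sp\big((T-s)B(p)+w+s\big).\tag{15}$$

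This suffices. Indeed, $s<p$ implies $s/p\le(1-s/p)s$, so the right side is at most

$$\Big(1-\frac sp\Big)\big(D+(s+2)w\big)+\frac sp\big((p-s)(\bar j+1)+s+(T-s)B(p)\big).$$

That expression is at most the larger of the first two terms of (8).

If $\xi_{T-s}\le sc$, then (15) follows from (9), (10) and (13) with $n=T-s$.

Otherwise take $n=T-1-s\ge T'$, so that $0<\xi_n-sc\le\kappa_s$. Choose $\beta$ with $\kappa(\beta)=\xi_n-sc-\epsilon$. This is possible w.h.p., and we take $\beta=1$ when it is not. By (12), $X$ fits two classes w.h.p. Also,

$$\kappa(\beta)\le\sum_{q<T}\delta_q+(M-T+1)\beta-\psi.$$

Substitute this into (13) and (14), and use $\psi\ge\beta\nu$. We get $d\le\mathbb E[(1-\beta)\Theta_0+\beta\Theta_1]+\epsilon$, where

$$\Theta_0=A+\nu,\qquad\Theta_1=A+\Big(1-\frac sp\Big)(M-T+1-\nu),$$

$$A=\Big(1-\frac sp\Big)(n\mu-\eta+sc)+\frac sp\,nB(p).$$

*Step 6: The two endpoints.* We show that both $\Theta_0$ and $\Theta_1$ are w.h.p. at most the right side of (15). By (9) and (10),

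$$n\mu-\eta+sc\le D-B(0)+s\bar j.\tag{16}$$

Consider $\Theta_1$ first. Suppose $s<J$, so that $n-1\ge T'$. We have $\nu\ge\mu-s$, because $Y_n$ has columns in $\mathcal A_{ii'}$ and each fresh column multiplies $\det S$ by $\lesssim\rho$. Apply (10) to $n-1$, and use $2B(0)\ge2u-2w\ge M-T+1-2w$. This gives

$$n\mu-\eta+sc+M-T+1-\nu\le D+s(\bar j+1)+2w.$$

If $s=J$, use $\det S\lesssim\rho^{T-1}$, which gives $M-T+1-\nu\le c$. By (16), the same expression is at most $D+(s+1)\bar j\le D+s(\bar j+1)$. Either estimate suffices.

For $\Theta_0$, put $S_n=I+Y_nY_n^H$. Let $\nu'(q)$ be the sum of all but the $q$ largest eigenvalue exponents of $S_n^{-1}\Sigma_i$. This function is convex, and genericity in $V$ gives $\nu\le\nu'(s)$ w.h.p. We claim that w.h.p.

$$\nu'(q)\le\mu(q)+\int(k-n-q)^+.\tag{17}$$

Whiten by $\Sigma_i$ and compress to a generic subspace of codimension $q$. Let $\bar I$, $\bar A$ and $\bar S$ be the images of $I$, of the matrix of $\mathcal A_{ii'}$, and of $S_n$. Then $\det\bar A\doteq\rho^{-\mu(q)}$. Since $\|\bar A\|\le1$, the $m$th eigenvalue of $\bar I^{-1}\bar A$ is $\lesssim\rho^{a_{q+m}}$. By genericity in $Y_n$, the ratio $\det\bar S/\det\bar I$ is $\gtrsim$ the product of the $n$ largest of these eigenvalues. Therefore

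$$\rho^{-\nu'(q)}\ge\det\bar S\gtrsim\rho^{-\mu(q)-\sum_{m>n+q}a_m},$$

which is (17).

For $q\ge u$ we have $k-n-q\le e-J+s$, so $\nu'(q)\le B(q)+w+s$. By (9),

$$\nu'(0)\le u+\nu'(u)\le B(0)+2w+s.$$

Convexity now yields

$$\nu\le\Big(1-\frac sp\Big)(B(0)+2w+s)+\frac sp(B(p)+w+s).$$

Together with (16), this bounds $\Theta_0$ as required. ∎

### D. The Remaining Range

**Lemma 7:** If $3\le T\le M-2$, then $d\le\bar d(r)$.

*Proof:* By Lemma 3 we may assume $r<TK/2$, where $\bar d=d_K$. Write

$$x=r/K,\quad x_0=\lfloor x\rfloor\le J,\quad\theta=x-x_0,\quad\vartheta=\theta(1-\theta),\quad m=K-x,\quad\gamma=T-2x.$$

Then $m\ge1$ and $d_K(r)=g(x)-r=m(T-x)+\vartheta$. Let $e^\pm$ be the positive and negative parts of $e$, and let $e_\pm=\int e^\pm$.

*Step 1: Truncation.* Replacing each $a_q$ by $\min\{a_q,\tau\}$ shrinks the ellipsoids. The new family satisfies (2) at SNR $\rho^\tau$, with parameters $r/\tau$ and $(d-T\int_\tau^1k)/\tau$. If the latter is not positive, the bound sought for it is trivial. Choose $\tau\in[2r/(TK),1]$ to minimize

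$$T\int_\tau^1k+\tau\,d_K(r/\tau).$$

The minimum is at most $d_K(r)$, so it suffices to prove the lemma for the new family. If $\tau$ is the left endpoint, Lemma 3(c) applies.

Otherwise the left derivative at $\tau$ is nonpositive. Rename the parameters to refer to the new family. The segment of $d_K$ that starts at $x_0K$ has intercept $TK-x_0(x_0+1)$, so the derivative condition gives $Te^-\le x_0(x_0+1)$ everywhere. Thus

$$e^-\le x_0,\qquad\text{and}\quad e^-\equiv0\ \text{ if }x_0\le1.\tag{18}$$

*Step 2: What failure of sphere packing implies.* Put $F=f_\lambda(\cdot,K)$, with $\lambda$ from Lemma 3. By that lemma and (5), we may assume that $\lambda>1$, that $e_+>e_-$, and that

$$F(x)<\int f_\lambda(j(t),k(t))\,dt\quad\text{for every function }j\text{ with values in }[0,T].\tag{19}$$

Put $j^*=T/(1+\lambda)$, so that $f_\lambda(j,k)=F(j)+(1+\lambda)(j^*-j)e$. Taking $j\equiv x$ in (19) shows that $z=j^*-x>0$.

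The function $F$ interpolates a monic quadratic whose derivative at $j^*$ is $\omega=(\lambda-1)(K-j^*)>0$. Put $\sigma=\omega-z$. Taking $j=j^*-e^-$ in (19) gives

$$(\omega+1)e_-<F(j^*)-F(x)\le z\sigma+\tfrac14-\vartheta.$$

Hence $e_-\le\max\{z\sigma/\omega,\ 1/4-\vartheta\}$. Substituting $\lambda-1=(T-2j^*)/j^*$ into $\omega$ gives the identity

$$\sigma j^*+z(2K+\gamma-j^*)=\gamma m.$$

If $\sigma>0$, then Cauchy–Schwarz and $j^*<K$ yield

$$\gamma m\Big(\frac1\sigma+\frac1z\Big)\ge\Big(\sqrt{j^*}+\sqrt{2K+\gamma-j^*}\Big)^2\ge2K+\gamma+2j^*\ge2K+T.$$

Therefore

$$e_-\le\max\Big\{\frac14-\vartheta,\ \frac{\gamma m}{2K+T}\Big\}.\tag{20}$$

When $x\ge J$ we need one more consequence. Put $\hat e=\min\{e,J\}$, $\alpha=\int\hat e$ and $\alpha_2=\int\hat e^2\ge\alpha^+$. We claim that $u\alpha-\alpha_2>\theta K$.

Suppose not, and take $j=J+\theta'+\hat e$ with $\theta'=(\theta-\alpha^+)^+$. Then

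$$\int jl\le(J+\theta')K+(u-\theta')\alpha-\alpha_2\le r.$$

The last inequality is immediate if $\alpha<\theta$, and it is our supposition otherwise. Where $e>J$ we have $j\ge2J\ge T/2$. So (4) gives $\int f_1(j,k)\le g(J+\theta')-\alpha_2$. This is at most $g(x)$, because $g$ has slope $0$ or $-1$ on $[J,J+1]$. Hence $\int f_\lambda(j,k)\le F(x)$, contradicting (19). It follows that

$$(u-1)\alpha>\theta K\quad\text{and}\quad e_+\ge\alpha>\theta\qquad\text{if }x\ge J.\tag{21}$$

*Step 3: Choice of $j$ in Lemma 6.* Put $\iota(t)=\lfloor\min\{x,J\}+t\rfloor$ and

$$j(t)=\min\big\{(\iota(t)-e(t))^+,\ \lfloor y+t\rfloor\big\}.$$

- If $x<J$, let $y\in[x,T']$ be the largest value for which $\bar j\le x$.
- If $x\ge J$, let $y=T'$. Then $j\le J-\hat e$, so $\bar j\le J-\alpha$.

In both cases $j$ is nondecreasing, lies between $\iota$ and $\iota-e$, and satisfies $\bar j\le\int\iota\le J$. Moreover,

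$$jk-\iota K-(K-x_0)(j-\iota)=je+x_0(j-\iota)\le0.$$

For $e\le0$ this follows from $j\ge x_0$ and $j-\iota\le-e$. For $e>0$, either $j=0$ or $j=\iota-e\le x_0$. Thus $\int jk\le r$, and Lemma 6 applies.

Take $s_0=\min\{p,x_0+1\}$, with $p$ chosen in Step 5. If $s_0=p$, the third term of (8) is at most the second. Otherwise, (18) gives $l-j\le K$, so the third term is at most $(T-s_0)(K-s_0)=d_K(s_0K)\le d_K(r)$.

*Step 4: The first term of (8).* We must show that

$$\int f_1(j,l)+(x_0+2)w\le g(x).\tag{22}$$

Suppose $y<T'$. Then $x<J$, $\bar j=x$ and $e^-\not\equiv0$, so $x_0\ge2$ by (18). With $v=j-x_0$, identity (4) gives

$$f_1(j,l)+(T-2x_0-1)(j-\iota)=g(\iota)-(T-2x_0)e+v(v-1+2e).$$

The last term is nonpositive, since $0\le v\le1-e$ when $e\le0$, and $-e\le v\le0$ when $e>0$. When $e>J$ we have $v=-x_0$, and the term is at most $-2x_0(e-J)$. Integration gives $\int f_1(j,l)\le g(x)-2x_0w$, which implies (22).

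Suppose $y=T'$. Where $e\ge0$,

$$f_1(j,l)=g(\iota)-\min\{e,\iota\}^2-T(e-\iota)^+\le g(\iota)-e-(T-1)(e-J)^+.$$

Where $e<0$, either $j=\iota-e$ or $j=T'$, and in both cases $f_1(j,l)\le g(\iota)+(T-2T')e^-$. Hence

$$\int f_1(j,l)\le\int g(\iota)-e_++(T-2T')e_--(T-1)w.$$

We have $\int g(\iota)=g(x)$ unless $T$ is even and $x\ge J$. In that case the excess is $\theta<e_+$, by (21). For odd $T$ we use $e_+>e_-$. If $T\ge4$, then $T-1\ge x_0+2$, and (22) follows. If $T=3$, then $e_-=0$ by (18), and $e_+\ge w$ supplies the missing $w$.

*Step 5: The second term of (8).* We have $l-j\le K-\iota+e^-$.

Suppose $x<J$. Then $B(K-x_0)\le e_-$ and $B(K-x_0-1)\le e_-+1-\theta$. Average these two choices of $p$ with weights $1-\theta$ and $\theta$. For one of them, the second term is at most

$$(m-1)(x+1)+(T-1)(e_-+\vartheta)+1.$$

Put $\zeta=\gamma-1$. Then $T-1=2x+\zeta$ and $\zeta\ge2(1-\theta)\ge2\vartheta$. It suffices to prove

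$$(T-1)(e_-+\vartheta)\le x+m\zeta.\tag{23}$$

This is immediate if $e_-\le1/4-\vartheta$. Otherwise (20) gives

$$(T-1)e_-\le\frac{(2x+T\zeta)m}{2K+T}\le\frac{xm}K+\frac{m\zeta}2.$$

Also $\zeta\vartheta\le m\zeta/4$ and $2x\vartheta\le x^2/K+m\zeta/4$. For $x\ge K/2$, the last inequality follows from $\vartheta\le1/4$. For $x<K/2$, use $2x\vartheta\le x^2/K+K\vartheta^2$ and $K\vartheta^2\le K\zeta/8\le m\zeta/4$. Adding the three estimates proves (23).

Suppose $x\ge J$, and take $p=u$. By (21), the second term is at most

$$u(J+1)-\theta K-J+(T-1)e_-,$$

whereas $d_K(r)=u(J+1)-\theta K+(T-2J-1)m$.

- If $T$ is odd, then $\gamma\le1$. So (20) gives $e_-\le1/2$, and $(T-1)e_-\le J$.
- If $T$ is even, then $\gamma\le2$. So (20) gives $(T-1)e_-\le\max\{J,m\}$.

All three terms of (8) are therefore at most $d_K(r)$. ∎

*Proof of Theorem 1:* Lemma 1 gives the lower bound. For even $M$, Lemmas 4, 5 and 7 cover every $T$. For odd $M$, Lemma 3(b) gives equality in the stated range.

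For the general bound at odd $M$, append a coordinate with $a_{M+1}=0$. This preserves (2), so the bound for $M+1$ measurements applies. The curve with index $k$ for $M+1$ measurements exceeds the curve with index $k-1$ for $M$ measurements by at most $T$. ∎

**Remark 2:** The classes in Lemma 1 have rank at most $M/2$. Consider the non-coherent Rayleigh channel with even coherence time $M$, with $T$ receive antennas, and with more than $M/2$ transmit antennas. Its DMT at multiplexing gain $r'>0$ is therefore $\bar d(Mr')$. An average power constraint gives the same answer, since half of the codewords have at most twice the average power.

## V. CONCLUSION

For an even number of measurements and a positive discrimination gain, the DDT of zero-mean Gaussian mixtures equals $\bar d$. Neither covariances of rank above $M/2$ nor eigenvalues at several power levels improve on subspace classes. Dimension $M/2$ is optimal for $r\le TM/4$, and beyond that the best dimension is read off the envelope.

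For odd $M$ and $r<\lceil T/2\rceil(M-1)/2$, our bounds differ by up to $T$. Our argument compares a family with its dual around the self-dual dimension $M/2$, which is then not an integer. Families that mix the dimensions $(M-1)/2$ and $(M+1)/2$ across power levels are not settled here.
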